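# Safely Learning the Constrained Linear Quadratic Regulator Can Require $n^2/\varepsilon^2$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantee of Dean, Tu, Matni and Recht for safely learning the constrained linear quadratic regulator needs a number of samples quadratic in the dimension. We show that this is necessary. We construct well-conditioned, fully actuated systems with $n$ states, box constraints and suitable bounded noise. On them, every learner needs $\Omega(n^2/\varepsilon^2)$ samples to be safe for all disturbances and within a factor $1+\varepsilon$ of the best safe linear controller. The bound allows adaptive exploration and nonlinear controllers. It also allows continued adaptation, provided the steps on which the controller is evaluated count as samples. If each constraint may fail with probability $\rho$ per step, the bound becomes $\Omega(n\ell/\varepsilon^2)$ with $\ell=\min\{2n,\log(1/\rho)\}$, for $\rho\le\varepsilon^{19}$ and $\varepsilon\le c\sqrt{\ell/n}$. Both bounds are attained up to constants on well-conditioned problems with a known, strictly safe controller.

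## 1 Introduction

A controller learned from data must leave room for errors in its model. Without constraints, a model error affects the cost only to second order. With constraints, the controller has to stay some distance from the boundary, and it pays for that distance. We ask how quickly data can shrink it.

Dean, Tu, Matni and Recht [1] gave the first end-to-end guarantee for this problem, for the linear quadratic regulator (LQR) with $n$ states and $d$ inputs. Up to logarithms and system norms, their Corollary 4.2 requires $T\gtrsim(n+d)^2$ samples and bounds the relative suboptimality by $\sqrt{(n+d)/T}+M_T$. Here $M_T$ is the cost of tightening the constraints by an amount of order $(n+d)/\sqrt T$. They trace one factor $n+d$ in the sample size to a crude conversion from the spectral norm to the $\ell_\infty$ operator norm. The unconstrained theory has since improved to $\tilde O((n+d)/\varepsilon)$ samples for well-conditioned systems [2, 3]. One might therefore expect to remove both the extra factor and the square root.

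Our main result is that neither can be removed in general. For even $n=d\ge4$ and small $\varepsilon$, relative suboptimality $\varepsilon$ requires $\Omega(n^2/\varepsilon^2)$ samples (Theorem 3.1). For linear controllers this holds under smooth noise with identically distributed coordinates. It also holds for nonlinear and adaptive controllers, with evaluation steps counted as samples, if either half of the noise coordinates are discrete or the baseline is nonlinear too. With neither change, $\Omega(n^2)$ samples are still needed for a fixed small $\varepsilon$ (Theorem 3.2).

Our second contribution explains the extra factor. Suppose each constraint may fail with probability $\rho$ per step, and let $\ell=\min\{n+d,\log(1/\rho)\}$. On well-conditioned problems with even $n=d\ge4$ and a known, strictly safe controller, the minimax sample complexity is
$$\Theta(n\ell/\varepsilon^2)\qquad\text{for }\rho\le\varepsilon^{19},\quad\varepsilon\le c\sqrt{\ell/n}$$
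(Corollary 4.4). Thus the factor $n+d$ is the value at which the price $\log(1/\rho)$ of reliability stops growing. For linear controllers we also find the rate, up to a logarithm, for each known symmetric log-concave noise law with support $[-1,1]$. For uniform noise and worst-case safety it is $n^{3/2}/\varepsilon$.

For the unconstrained LQR, lower bounds with the optimal dimension dependence are known online [3] and offline [4]. Poorly controllable systems can be exponentially hard [5]. Our systems have $B=I$, and become easy when the constraints are removed.

Most later work on the constrained problem proves regret upper bounds. Under robust constraints these are $\tilde O(T^{2/3})$ in general [6] and $\tilde O(\sqrt T)$ for scalar systems [7]. Under chance constraints the bound is $\tilde O(\sqrt T)$ [8]. Saligrama [9] shows that safety can force linear regret by ruling out informative actions. In our systems every direction can be excited safely. The closest analogue we know is the result of Vaswani, Yang and Szepesvári [10] that exact feasibility makes constrained Markov decision processes harder to learn. Their penalty depends on the Slater margin, which in our construction is a constant.

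Finally, bounded noise can permit identification at rate $1/T$ [11], and this rate is optimal in $T$ [12]. Our lower bounds cover such estimators. We know of no earlier lower bound for the constrained LQR that identifies the extra dependence on $n$ or on $\rho$.

### 1.1 Systems and Responses

Consider
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0,$$
and write $\theta=[A\ B]$ and $z_k=(x_k,u_k)$. The vectors $w_k$ are i.i.d. Their coordinates are independent, symmetric, lie in $[-1,1]$, and have a common variance $\sigma^2>0$. The constraint set is a polytope $\mathcal Z=\mathcal X\times\mathcal U=\{z:f_j^\top z\le1\text{ for all }j\}$.

A *controller* is any measurable causal map from states to inputs, possibly with an independent random seed. A *linear controller* is a linear, time-invariant, internally stabilizing dynamic feedback started at rest. Its closed loop is $z=\Phi w$, with $\Phi=(\Phi_x;\Phi_u)$. By system level synthesis [13], the achievable responses are exactly the stable, strictly proper, rational solutions of
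$$\Phi_x(1)=I,\qquad\Phi_x(k+1)=\theta\Phi(k).$$
In particular, they form a convex set.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms. For a row $f^\top\Phi$, the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ run over all entries of its impulse response.

Throughout, $p$ is an even log-concave density with support $[-1,1]$ and variance $\sigma^2$. Define its edge mass and its Hellinger modulus (cf. [14]) by
$$h(t)=\int_{1-t}^1p,\qquad H(t)=1-\int\sqrt{p(x)p(x-t)}\,dx .$$
Then $0<h(t)\le t/2$ for $0<t\le1$. The function $1-H$ is even and log-concave, so $H$ is nondecreasing in $|t|$. Also $\sqrt H$ is subadditive and $H(2)=1$. Hence, for $0<t\le2$,
$$H(t')\le(1+|t'|/t)^2H(t),\qquad t^2/16\le H(t)\le p(0)t. \tag{1.1}$$
The last inequality bounds $H$ by total variation. For the uniform density, $H(t)=t/2$. For $p(x)=\cos^2(\pi x/2)$, we have $H(t)\le\pi^2t^2/8$ and $h(t)\ge t^3/3$.

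Constants $c,C>0$ may change from line to line. In Sections 2 and 3 they depend only on $p$.

### 1.3 The Learning Problem

A controller is *safe* if $z_k\in\mathcal Z$ for all $k$ and all disturbance sequences with $\|w_k\|_\infty\le1$. For $\rho>0$, it is *$\rho$-safe* if $\mathbb P(f_j^\top z_k>1)\le\rho$ for all $j,k$. By $0$-safe we mean safe. We set $\ell=\min\{n+d,\log(1/\rho)\}$.

The cost of a controller $\pi$ over $N\ge1$ steps is given by
$$J_N(\pi)^2=\frac1{\sigma^2N}\sum_{k=1}^N\mathbb E\big[x_{k+1}^\top Qx_{k+1}+u_k^\top Ru_k\big].$$
For a linear controller, $J_N$ increases to $J=\|\mathrm{diag}(Q,R)^{1/2}\Phi\|_{\mathcal H_2}$. The baseline of [1] is $J_\star$, the infimum of $J$ over safe linear controllers. We also use $J_N^{\rm nl}$, the infimum of $J_N$ over all safe controllers.

A *learner* may know everything except $\theta$. It applies $T$ inputs, chosen adaptively and possibly at random, and returns a controller $\pi$. Safety and cost refer to a new run of $\pi$ from $x_0=0$ with fresh noise. Since $\pi$ may keep learning during that run, our lower bounds concern $T+N$. For linear controllers, taking $N=1$ gives lower bounds for the infinite-horizon cost $J$.

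## 2 Safety Margins

We first describe the hard systems. We then show that a learner with little data cannot run them close to a constraint without crossing it.

### 2.1 A Family of Systems

Let $n=d=2m$ with $m\ge2$, and put $q=m-1$. Split $x=(y,s)$ and $u=(u^y,u^s)$ into halves, and let
$$y_{k+1}=u_k^y+w_k^y,\qquad s_{k+1}=(I+\Delta)y_k+u_k^s+w_k^s. \tag{2.1}$$
Take $Q=R=I$. For $\beta\in\{1/8,1/2\}$, the constraints are
$$\|y\|_\infty\le2,\qquad\|s\|_\infty\le1+\beta,\qquad\|u\|_\infty\le2 .$$
The unknown $\Delta$ lies in the set $\mathcal D$ of matrices with zero diagonal whose rows have Euclidean norm at most $1/(32\sqrt m)$. So $\|\Delta\|_F\le1/32$, and every row has $\ell_1$ norm at most $1/32$. The coordinates of $w^s$ have density $p$. Those of $w^y$ have a common symmetric law $\nu$ on $[-1,1]$ with variance $\sigma^2$.

Exploration is easy here. The controller $K_0$ given by $u^y=0$, $u^s=-y$ is safe on the whole family, even with added inputs of $\ell_\infty$ norm $1/32$. Without constraints, the controller $u^y=0$, $u^s=-y/2$ has relative suboptimality $O(1/n)$ and uses no data.

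Put $g_k=(I+\Delta)y_k$ and $v_k=g_k+u_k^s$, so that $s_{k+1}=v_k+w_k^s$. With
$$\varphi(g,v)=v^2+(v-g)^2=\tfrac12g^2+2(v-\tfrac12g)^2,$$
the cost satisfies
$$\sigma^2(J_N^2-n)=\frac1N\sum_{k=1}^N\mathbb E\Big[2\|u_k^y\|^2+\sum_i\varphi(g_{k,i},v_{k,i})\Big].$$

For fixed $\Delta$ and $\pi$, let $\mathbb P'$ and $\mathbb E'$ average over the run and over a uniform pair $(k,i)\in[N]\times[m]$. Abbreviate $g=g_{k,i}$, $v=v_{k,i}$ and $\omega=w^y_{k-1,i}$. Then
$$\mathbb E'\varphi(g,v)\le\sigma^2(J_N^2-n)/m, \tag{2.2}$$
with equality if $u^y=0$. The linear controller $K_\beta$ with $u^y=0$ and $v_k=\beta y_k$ is safe, so
$$J_\star^2\le J(K_\beta)^2=n+m\big(\beta^2+(1-\beta)^2\big)+\|\Delta\|_F^2\le4m. \tag{2.3}$$

### 2.2 Tight Upper Bounds on Linear Functions

A safe input must offset an unknown linear function of the latest disturbance. A near-optimal input must do so with little to spare. The next lemma shows that one function, linear or not, can do both for only a small set of coefficients. Put $\alpha=\sigma^4/64$.

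**Lemma 2.1.** *Let $w\sim\nu^{\otimes q}$, let $f$ be measurable, and let $\tau>0$ and $0<\lambda\le q$. Let $G(f)$ be the set of $a\in\mathbb R^q$ for which some $\kappa\in\mathbb R$ satisfies*
$$\mathbb P\big(a^\top w+\kappa>f(w)\big)\le\alpha e^{-\lambda},\qquad\mathbb P\big(a^\top w+\kappa<f(w)-\tau\big)\le\alpha .$$
*Then $G(f)$ is covered by at most $e^\lambda$ balls of $\ell_1$ radius $C_1\tau\sqrt{q/\lambda}$, where $C_1$ depends only on $\sigma$.*

*Proof.* For a finite $S\subset\mathbb R^q$, let $Y(x)=\max_{a\in S}|a^\top x|$. Let $\bar Y=\mathbb EY(\xi)$, where $\xi$ is a vector of independent random signs. We use two known facts.

- The Kahane–Khintchine inequality [15] gives $\mathbb EY(\xi)^2\le2\bar Y^2$.
- Talagrand's Sudakov minoration [16, Theorem 4.15] gives a universal $K$ such that, for each $t>0$, at most $\exp(K^2\bar Y^2/t^2)$ translates of $K\bar YB_1+tB_2$ cover $S$. Here $B_1$ and $B_2$ are the unit $\ell_1$ and $\ell_2$ balls.

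Set $C_1=8K/\sigma^2$ and $M=\lfloor e^\lambda\rfloor+1\le2e^\lambda$. Suppose $a_1,\dots,a_M\in G(f)$ have pairwise $\ell_1$ distances greater than $C_1\tau\sqrt{q/\lambda}$. Order them so that $\kappa_1$ is the smallest offset, and let $S=\{a_j-a_1:j\le M\}$.

Outside an event of probability at most $3\alpha$, every $j$ satisfies
$$a_j^\top w+\kappa_j\le f(w)\le a_1^\top w+\kappa_1+\tau,$$
and hence $(a_j-a_1)^\top w\le\tau$. By symmetry of $w$, we get $\mathbb P(Y(w)>\tau)\le6\alpha$.

Write $w_j=\xi_j|w_j|$. Jensen's inequality gives $\mathbb EY(w)\ge\mathbb E|w_1|\,\bar Y\ge\sigma^2\bar Y$. Convexity in the magnitudes $|w_j|\le1$ gives $\mathbb EY(w)^2\le\mathbb EY(\xi)^2\le2\bar Y^2$. By the Paley–Zygmund inequality,
$$\mathbb P\big(Y(w)>\sigma^2\bar Y/2\big)\ge\sigma^4/8=8\alpha .$$
Therefore $\bar Y\le2\tau/\sigma^2$.

Now apply the minoration with $t=K\bar Y/\sqrt\lambda$. Fewer than $M$ translates cover $S$, so two points share a translate. Their $\ell_1$ distance is at most $2K\bar Y(1+\sqrt{q/\lambda})\le C_1\tau\sqrt{q/\lambda}$, a contradiction. A maximal separated subset of $G(f)$ therefore has at most $e^\lambda$ points, and it gives the cover. ∎

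### 2.3 The Margin Forced by Limited Data

**Proposition 2.2.** *There are constants $c_0\in(0,1]$ and $C_0$ with the following property. Suppose*
$$0<\lambda\le q,\qquad0<\tau\le c_0\sqrt{\lambda/m},\qquad(T+N)\,H(\tau/\sqrt\lambda)\le c_0m .$$
*Fix $b\in\mathbb R$ and an interval $W$ with $\nu(W)>0$. For every learner there is $\Delta\in\mathcal D$, with $\|\Delta\|_F^2\le C_0m\tau^2/\lambda$, for which the following hold together with probability at most $1/10$:*

1. *all training inputs lie in $\mathcal U$;*
2. *$\mathbb E'g^2\le6$;*
3. *$\mathbb P'(v>b\mid\omega\in W)\le\alpha e^{-\lambda}/6$;*
4. *$\mathbb P'(v<b-\tau\mid\omega\in W)\le\alpha/6$.*

Conditions 3 and 4 say that the controller rarely crosses the level $b$ but usually comes within $\tau$ of it. To handle adaptive inputs we need an information bound that holds for every posterior. It is proved in Appendix A.

**Lemma 2.3.** *Let the density of $a$ be the $\mathcal N(0,\gamma^2I)$ density times a log-concave function, and let $w\sim p$ be independent of $a$. For every fixed $y$ and $0<t\le2$, the mutual information satisfies*
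$$I(a;\,a^\top y+w)\le C\big(1+\gamma^2\|y\|^2/t^2\big)H(t).$$

*Proof of Proposition 2.2.* **The prior.** Let $L=2e^{42}C_1$ and $\gamma=L\tau/\sqrt{q\lambda}$. Draw the off-diagonal parts of the rows of $\Delta$ independently from $\mathcal N(0,\gamma^2I_q)$, conditioned to have norm at most $2\gamma\sqrt q=2L\tau/\sqrt\lambda$. The conditioning event has probability at least $3/4$, so each row has density at most $\gamma^{-q}$. If $c_0\le1/(64L)$, then $\Delta\in\mathcal D$. The Frobenius bound holds with $C_0=4L^2$.

**Information.** Fix $(k,i)$, and let $a$ be the off-diagonal part of row $i$. A bar over a vector will mean that coordinate $i$ is deleted. Consider the record consisting of all random seeds, the other rows of $\Delta$, the training trajectory, the new run up to $x_{k-1}$, and $s_k$.

This record depends on $a$ only through at most $T+N$ scalar observations $a^\top\bar y_t+w^s_{t,i}$, and each $y_t$ is known before its observation is made. Stop the record just before the first observation that would take $\sum_t\|y_t\|^2$ above $42(T+N)m$. Call the result $Z_0$, and let $\mathcal B$ be the event that no stop occurs.

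At each stage, the posterior of $a$ is its prior times log-concave likelihood factors. So Lemma 2.3 applies at each stage, with scale $\tau/\sqrt\lambda$. By the chain rule and $m\le2q$,
$$I(a;Z_0)\le C(1+84L^2)(T+N)H(\tau/\sqrt\lambda)\le q$$
when $c_0$ is small.

The variables $\omega$ and $\bar w=\bar w^y_{k-1}$ are independent of each other, of $\Delta$, and of the record. From now on condition on $\omega\in W$, and set $Z=(Z_0,\omega)$. We still have $I(a;Z)\le q$.

**Tightness is unlikely.** On $\mathcal B$, the input $u^s_{k,i}$ is a function of $Z$ and $\bar w$. Set $f_Z(\bar w)=b-u^s_{k,i}$. Then
$$v-b=a^\top\bar w+\kappa-f_Z(\bar w),\qquad\kappa=y_{k,i}+a^\top\bar u^y_{k-1},$$
and $\kappa$ is determined by $(a,Z)$. Let $\mathcal E$ be the event, also determined by $(a,Z)$, that
$$\mathcal B\text{ holds},\qquad\mathbb P_{\bar w}(v>b)\le\alpha e^{-\lambda},\qquad\mathbb P_{\bar w}(v<b-\tau)\le\alpha .$$
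On $\mathcal E$ we have $a\in G(f_Z)$.

An $\ell_1$ ball of radius $t$ has volume at most $(2et/q)^q$. Let $\mathbb P_\otimes$ be the product of the marginal laws of $a$ and $Z$. Lemma 2.1 gives
$$\mathbb P_\otimes(\mathcal E)\le e^\lambda\gamma^{-q}\Big(\frac{2eC_1\tau}{\sqrt{q\lambda}}\Big)^q\le\Big(\frac{2e^2C_1}L\Big)^q=e^{-40q}.$$
Fano's inequality, in the form $\mathbb P(\mathcal E)\log(1/\mathbb P_\otimes(\mathcal E))\le I(a;Z)+\log2$, now gives $\mathbb P(\mathcal E\mid\omega\in W)\le1/20$. This holds for every $(k,i)$, and hence for a uniform pair.

**Conclusion.** Fix $\Delta$ and a training outcome satisfying conditions 1–4. By condition 1, training contributes at most $9Tm$ to $\sum_t\|y_t\|^2$. By condition 2 and $\|\Delta\|\le1/32$, the new run contributes at most $7Nm$ in expectation.

Markov's inequality shows that $\mathcal B$, which is independent of $\omega$, fails with probability at most $1/6$. Applied to conditions 3 and 4, it shows the same for the other two requirements of $\mathcal E$. So $\mathbb P'(\mathcal E\mid\omega\in W)\ge1/2$.

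It follows that conditions 1–4 have probability at most $1/10$ on average over the prior, and hence for some $\Delta$. ∎

## 3 Suboptimality Lower Bounds

How much does this margin cost? Call $\nu$ the *three-point law* if it gives mass $\sigma^2/2$ to each of $\pm1$ and the rest to $0$. Given a baseline $J_b$, say that a learner *succeeds* if its training inputs lie in $\mathcal U$, its controller is $\rho$-safe, and $J_N(\pi)\le(1+\varepsilon)J_b$.

**Theorem 3.1.** *There is $c>0$, depending only on $p$, with the following property. Consider (2.1) with $\beta=1/8$, and suppose*
$$0<\varepsilon\le c\sqrt{\ell/n},\qquad0\le\rho\le h(\varepsilon)^6,\qquad T+N\le\frac{c\,n}{H(\varepsilon/\sqrt\ell)} .$$
*In each of the following settings, every learner succeeds with probability at most $1/10$ on some $\Delta\in\mathcal D$.*

- *(a) $\nu=p$, the controller must be linear, and $J_b=J_\star$.*
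- *(b) $\nu$ is the three-point law, the controller is arbitrary, and $J_b=J_\star$.*
- *(c) $\nu=p$, the controller is arbitrary, and $J_b=J_N^{\rm nl}$.*

For worst-case safety we have $\rho=0$ and $\ell=2n$, so the first two conditions only ask that $\varepsilon$ be below a constant. The sample bound is then of order $n^2/\varepsilon^2$ for $p=\cos^2(\pi x/2)$, and of order $n^{3/2}/\varepsilon$ for uniform $p$.

In particular, any valid replacement for the term $M_T$ of [1] must be at least of order $(n+d)/\sqrt T$ in the worst case. This exceeds the explicit term $\sqrt{(n+d)/T}$ of their bound.

*Proof.* Put $\lambda=\ell/8\le q$, $b=\beta+\varepsilon$ and $h=h(\varepsilon)\le\varepsilon/2$. Note that $\rho e^\lambda\le\sqrt\rho\le h^3$. We will find a constant $C_2$ and an interval $W$ with the following property: if $\varepsilon$ is small and $\|\Delta\|_F^2\le\varepsilon m$, then success implies conditions 1–4 with $\tau=C_2\varepsilon$.

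This proves the theorem. Once $C_2$ is fixed, (1.1) shows that a small enough $c$ gives the hypotheses of Proposition 2.2. It also gives $C_0m\tau^2/\lambda\le\varepsilon m$.

Assume success. Condition 1 is immediate. By (2.3), both baselines satisfy $J_b^2\le4m$, so
$$J_N^2\le J_b^2+12\varepsilon m\le5m. \tag{3.1}$$
Then (2.2) gives $\mathbb E'\varphi\le3$. Hence $\mathbb E'v^2\le3$, and condition 2 holds.

The noise $w^s_{k,i}$ is independent of $v_{k,i}$ and exceeds $1-\varepsilon$ with probability $h$. So $\rho$-safety gives, for every $(k,i)$ and either sign,
$$\mathbb P(\pm v_{k,i}>b)\le\rho/h. \tag{3.2}$$

**Cases (b) and (c).** Let $\pi^\circ$ set $u^y=0$ and take $v_k$ to be $g_k/2$ clipped to $[-\beta,\beta]^m$. This controller is safe, and its cost $J^\circ$ does not depend on $N$. Run it on the same noise as $\pi$, and write $g^\circ,v^\circ$ for its variables. Thus $g^\circ=((I+\Delta)w^y_{k-1})_i$.

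In case (c), $J_b\le J^\circ$. In case (b), compare $\pi^\circ$ with $K_\beta$. When $\omega=\pm1$, both give $v=\beta\omega$. When $\omega=0$, their values of $\varphi$ differ by $(g^\circ)^2/2$. Hence $J_\star^2\le(J^\circ)^2+\|\Delta\|_F^2/2$. In both cases, (2.2) and (3.1) give
$$\mathbb E'[\varphi(g,v)-\varphi(g^\circ,v^\circ)]\le13\varepsilon .$$

Let $\mu=2g^\circ-4v^\circ=2\,\mathrm{sign}(g^\circ)(|g^\circ|-2\beta)_+$. Convexity of $\varphi$ gives
$$\varphi(g,v)-\varphi(g^\circ,v^\circ)\ge2(g^\circ-v^\circ)(g-g^\circ)+|\mu|\big(\beta-\mathrm{sign}(\mu)v\big).$$
For each $(k,i)$, the difference $g-g^\circ=((I+\Delta)u^y_{k-1})_i$ is independent of $w^y_{k-1}$, while $g^\circ-v^\circ$ is odd in $w^y_{k-1}$. So the first term on the right has mean zero.

Since $|\mu|\le2$, the negative part of the second term is at most $2(|v|-\beta)_+$. By (3.2) and Cauchy–Schwarz,
$$\mathbb E'(|v|-\beta)_+\le\varepsilon+\sqrt{6\rho/h}\le2\varepsilon .$$
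The positive part of the second term therefore has mean at most $17\varepsilon$.

Take $W=[1/2,1]$, so that $\nu(W)$ is a positive constant. When $\omega\in W$ we have $g^\circ\ge15/32$, and so $\mu\ge1/4$. Thus
$$\mathbb E'[(\beta-v)_+\mid\omega\in W]\le68\varepsilon/\nu(W).$$
Markov's inequality gives condition 4 for a constant $C_2$. By (3.2), $\mathbb P'(v>b\mid\omega\in W)\le h^2e^{-\lambda}/\nu(W)$, which gives condition 3 for small $\varepsilon$.

**Case (a).** Since $J_1\le J_N$, we may take $N=1$. By linearity, $v_{1,i}=\kappa_i\omega+X_i$, where $\kappa_i$ is a scalar gain and $X_i$ is symmetric and independent of $\omega$. The coefficient of $\omega$ in $u^s_{1,i}$ is $\kappa_i-1$. Hence
$$J_1^2\ge n+\sum_i\big(\kappa_i^2+(1-\kappa_i)^2\big)\ge n+m\big(\beta^2+(1-\beta)^2\big)+\tfrac32\sum_i(\beta-\kappa_i).$$
By (2.3) and (3.1), the average of $\beta-\kappa_i$ is at most $9\varepsilon$.

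Take $W=[1-\varepsilon,1]$, so that $\nu(W)=h$. For every $i$, (3.2) gives
$$\mathbb P(v_{1,i}>b\mid\omega\in W)\le\rho/h^2\le he^{-\lambda}\le\alpha e^{-\lambda}/12. \tag{3.3}$$
This proves condition 3. Since $X_i\ge0$ with probability at least $1/2$, it also forces $\kappa_i\le b/(1-\varepsilon)\le\beta+2\varepsilon$.

The numbers $\beta+2\varepsilon-\kappa_i$ are thus nonnegative, with average at most $11\varepsilon$. So $\kappa_i\ge\beta-132\varepsilon/\alpha$ for all but a fraction $\alpha/12$ of the indices. For these indices and $\omega\in W$, we have $2\kappa_i\omega-b\ge b-C_2\varepsilon$ with $C_2=4+264/\alpha$. Symmetry of $X_i$ and (3.3) give
$$\mathbb P(v_{1,i}<2\kappa_i\omega-b\mid\omega\in W)=\mathbb P(v_{1,i}>b\mid\omega\in W)\le\alpha/12 .$$
This proves condition 4. ∎

Nonlinear controllers can outperform the linear baseline, and case (b) uses discrete noise to remove that advantage. The dependence on $n$ does not need this device.

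**Theorem 3.2.** *There are $c,\varepsilon_1>0$, depending only on $p$, with the following property. Consider (2.1) with $\beta=1/2$ and $\nu=p$. Let $\rho=0$, $\varepsilon=\varepsilon_1$ and $J_b=J_\star$, and allow arbitrary controllers. If $T+N\le cn/H(1/\sqrt n)$, then every learner succeeds with probability at most $1/10$ on some $\Delta\in\mathcal D$.*

*Proof.* Take $\lambda=q$, $\tau=c_0/2$, $b=1/2$ and $W=[1-\tau,1]$, and set $\varepsilon_1=\alpha\tau^2h(\tau)/312$. Since $\tau/\sqrt q\le1/\sqrt n$, Proposition 2.2 applies for small $c$. By (1.1) and $N\ge1$, the hypothesis forces $n^2\ge1/(16c)$. So we may assume $m\ge1/\varepsilon_1$.

Assume success. Conditions 1 and 2 follow as before. Safety gives $v\le1/2$, and hence condition 3.

By (2.2), (2.3) and (3.1), we have $\mathbb E'\varphi\le\sigma^2/2+13\varepsilon_1$. For each $(k,i)$, the variable $g-\omega$ is independent of $\omega$, so $\mathbb E'g^2=\sigma^2+\mathbb E'(g-\omega)^2$. Therefore
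$$\mathbb E'(v-\omega/2)^2\le\mathbb E'\big[\tfrac12(g-\omega)^2+2(v-g/2)^2\big]\le13\varepsilon_1 .$$
If $\omega\in W$ and $v<b-\tau$, then $|v-\omega/2|>\tau/2$. The conditional probability of this is at most $52\varepsilon_1/(\tau^2h(\tau))=\alpha/6$, which is condition 4. ∎

## 4 Learning at the Optimal Rate

Finally, we show that these bounds are attained. We follow the scheme of [1]: excite a safe loop, estimate the dynamics, and synthesize with tightened constraints.

Define the *load* of a linear controller as $\max_j\|f_j^\top\Phi\|_1$. The controller is safe exactly when its load is at most $1$. For $r\ge2$, call a problem *$r$-regular* if the following hold.

- $I\preceq Q\preceq rI$, $0\preceq R\preceq rI$, $\|\theta\|\le r$, and $\|z\|\le r\sqrt{n+d}$ on $\mathcal Z$.
- The infimum $J_\star$ is unchanged by requiring $\|\Phi\|_{\mathcal H_\infty}\le r$.
- The learner is given a linear controller $K_0$ with $\|\Phi\|_{\mathcal H_\infty}\le r$ and load at most $1-1/r$. The law $u=K_0x+\eta$ is safe whenever $\|\eta_k\|_\infty\le1/r$ for all $k$.

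The systems (2.1) are $32$-regular (Appendix A). In this section and Appendix B, constants depend on $r$ and $\sigma$, and on $p$ when it appears.

**Theorem 4.1.** *Let $\varepsilon,\delta\in(0,1/2]$, $\rho\in[0,1/3]$ and $T\ge2$. Suppose that either*

- *(a) $T\ge C\ell\big(n+d+\log(1/\delta)\big)/\varepsilon^2+C(n+d)\log(n+d)$, or*
- *(b) every noise coordinate has the known density $p$, and $T\,H(\varepsilon/\sqrt\ell)\ge C\big((n+d)\log T+\log(1/\delta)\big)$.*

*Then there is a learner that, on every $r$-regular problem, satisfies the constraints during training. With probability at least $1-\delta$, it returns a $\rho$-safe linear controller with $J\le(1+\varepsilon)J_\star$.*

*Proof.* Put $t=\varepsilon/(4r^{5/2})$ and $\zeta=t/(12r\sqrt\ell)$. Train with $u=K_0x+\eta$, where the entries of $\eta$ are independent random signs divided by $r$. We use two lemmas, both proved in Appendix B.

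**Lemma 4.2.** *Under (a) or (b), there is an estimate $\hat\theta$ such that, with probability at least $1-\delta$, $\|\hat\theta-\theta\|\le1/(4r)$ and every row of $\hat\theta-\theta$ has norm at most $\zeta$.*

Let $\mathcal S(\mu,\gamma)$ be the convex set of responses for which each $f_j^\top\Phi$ can be written as $a+a'$ with $\|a\|_1\le\mu$ and $\|a'\|_2\le\gamma$. This splitting is that of Ben-Tal and Nemirovski [17].

**Lemma 4.3.** *On an $r$-regular problem, let a linear controller have response $\Phi\in\mathcal S(\mu,\gamma)$ on a model $\theta_1$, with $\mu\le1$ and $\|\Phi\|_{\mathcal H_\infty}\le M$. Suppose $\theta_2-\theta_1$ has spectral norm at most $1/(2M)$ and rows of norm at most $\zeta$. Then the controller stabilizes $\theta_2$, and its response $\Phi'$ there satisfies*
$$\|\Phi'\|_{\mathcal H_\infty}\le2M,\qquad\Phi'\in\mathcal S(\mu,\,2\gamma+2M\zeta).$$
*Its cost $J$ changes by at most $2M^2\zeta\sqrt{rn}$. If also $\gamma=0$ and $\zeta r\sqrt{n+d}\le1/2$, its load on $\theta_2$ is at most $\mu+2\zeta r\sqrt{n+d}$.*

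The learner minimizes $J$, to within $\varepsilon\sqrt n/4$, over responses achievable for $\hat\theta$ that satisfy
$$\|\Phi\|_{\mathcal H_\infty}\le2r,\qquad\Phi\in\begin{cases}\mathcal S(1-t/2,\,0)&\text{if }\ell=n+d,\\ \mathcal S(1-t,\,2r\zeta)&\text{otherwise.}\end{cases} \tag{4.1}$$

We construct a feasible point on the event of Lemma 4.2. Note that $J_\star\ge\sqrt n$ and $J(K_0)\le r^{3/2}\sqrt n$. Take a safe response for $\theta$ with $\mathcal H_\infty$ norm at most $r$ and cost at most $(1+\varepsilon/4)J_\star$. Mix it with the response of $K_0$, giving the latter weight $rt$.

The mixture has load at most $1-t$ and cost at most $(1+\varepsilon/2)J_\star$. By Lemma 4.3 with $M=r$, its controller is feasible for (4.1).

Now transfer the learner's solution from $\hat\theta$ to $\theta$, using Lemma 4.3 with $M=2r$. If $\ell=n+d$, its load is at most $1-t/2+t/6<1$, so it is safe. Otherwise its response lies in $\mathcal S(1-t,8r\zeta)$, and Hoeffding's inequality gives
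$$\mathbb P(f_j^\top z_k>1)\le\exp\Big(-\frac{t^2}{2(8r\zeta)^2}\Big)=e^{-9\ell/8}\le\rho .$$

The two transfers add at most $10r^{5/2}\zeta\sqrt n\le\varepsilon J_\star/4$ to the cost. The optimization tolerance adds at most $\varepsilon J_\star/4$. ∎

**Corollary 4.4.** *Consider $32$-regular problems with even $n=d\ge4$ and $\sigma^2=1/3-2/\pi^2$. Let $0<\varepsilon\le c\sqrt{\ell/n}$ and $0\le\rho\le\varepsilon^{19}$, for a small absolute constant $c$. Let $T_\star$ be the least $T\ge1$ for which some learner, on every such problem, has probability at least $1/2$ of satisfying the constraints during training and returning a $\rho$-safe controller with $J_T\le(1+\varepsilon)J_\star$. Then*
$$T_\star=\Theta\Big(\frac{n\,\min\{n,\log(1/\rho)\}}{\varepsilon^2}\Big),$$
*whether or not nonlinear controllers are allowed.*

*Proof.* For the lower bound, use Theorem 3.1(b) with $N=T$ and $p=\cos^2(\pi x/2)$. This density has the stated variance, and $h(\varepsilon)^6\ge\varepsilon^{19}$ for small $\varepsilon$.

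For the upper bound, use Theorem 4.1(a) and $J_T\le J$. The term $n\log n$ is absorbed because $n\ell/\varepsilon^2\ge n^2$. ∎

In the same way, Theorems 3.1(a) and 4.1(b) treat linear controllers when every noise coordinate has a known density $p$. In the range of Theorem 3.1, the sample complexity is $n/H(\varepsilon/\sqrt\ell)$ up to a logarithmic factor.

## 5 Discussion

The quadratic sample requirement and the rate $(n+d)/\sqrt T$ implicit in [1] are features of the problem. In the worst case, better exploration, better estimation and nonlinear feedback improve them by at most a constant. Relaxing the safety requirement does help: in the range of Corollary 4.4, it replaces one factor of $n$ by $\log(1/\rho)$.

Several questions remain. Our lower bounds take $n=d$ and do not cover violation probabilities that are large relative to $\varepsilon$. When all noise coordinates have a density and nonlinear controllers are compared with the linear baseline, Theorem 3.2 settles the dependence on $n$ but not on $\varepsilon$. The program (4.1) is convex but infinite-dimensional, and we make no claim about its running time. It would also be interesting to find the corresponding dimension dependence for online regret.

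## Appendix A: Results on the Hard Systems

### A.1 Proof of Lemma 2.3

Let $\varsigma=\gamma\|y\|$, which we may assume is positive, and let $X=a^\top y-\mathbb E\,a^\top y$. By [18, Theorem 5.1], multiplying a Gaussian density by a log-concave function does not increase the centered absolute moments of order at least one of any linear functional. So $\mathbb EX^2\le\varsigma^2$ and $\mathbb E|X|^3\le2\varsigma^3$. By (1.1), it suffices to show that
$$I(X;X+w)\le C\big(H(\varsigma)+\varsigma^2\big).$$

Fix $t_0>0$ with $p(t_0)\ge p(0)/2$. If $\varsigma>t_0$, the Gaussian bound on entropy gives
$$I(X;X+w)\le\tfrac12\log\big(2\pi e(1+\varsigma^2)\big)+\log p(0)\le C\varsigma^2 .$$

Now let $\varsigma\le t_0$. Let $U$ be independent with density $e^{-|u|/\varsigma}/(2\varsigma)$, and let $\tilde p$ be the density of $w+U$. Fix a shift $\xi$ and a point $x\ge\xi$. For $u\in[\xi,\xi+\varsigma]$, unimodality gives
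$$p(x-u)\ge\min\{p(x-\xi),p(\varsigma)\}\ge p(x-\xi)/2 .$$
For $x<\xi$, use $[\xi-\varsigma,\xi]$ instead. Each interval contains $U$ with probability at least $\frac12e^{-1-|\xi|/\varsigma}$. Hence $p(x-\xi)\le4e^{1+|\xi|/\varsigma}\tilde p(x)$ for all $x$.

If two densities satisfy $p_1\le Vp_2$, then $\mathrm{KL}(p_1\|p_2)\le(2+\log V)\int(\sqrt{p_1}-\sqrt{p_2})^2$ [19, Lemma 7.23]. Using convexity of the squared Hellinger distance and then (1.1),
$$\mathrm{KL}\big(p(\cdot-\xi)\,\|\,\tilde p\big)\le C(1+|\xi|/\varsigma)\,\mathbb EH(\xi-U)\le C(1+|\xi|/\varsigma)^3H(\varsigma).$$
Finally, $I(X;X+w)\le\mathbb E\,\mathrm{KL}(p(\cdot-X)\,\|\,\tilde p)\le CH(\varsigma)$. ∎

### A.2 Regularity

We check that (2.1) is $32$-regular. The first condition is immediate.

The controller $K_0$ has $\|\Phi\|_{\mathcal H_\infty}\le3$ and load at most $(33/32)/(9/8)<31/32$. With excitation of size $1/32$, it gives $\|y\|_\infty\le33/32$, $\|u\|_\infty\le34/32$ and $\|s\|_\infty\le(33/32)^2<9/8$. This is the third condition.

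For the second, any safe linear controller has $v_1=Vw_0^y+V'w_0^s$, where the rows of $V$ have $\ell_1$ norm at most $\beta$. Its cost satisfies
$$J^2\ge n+\|V\|_F^2+\|V-I-\Delta\|_F^2 .$$
The static controller $u^y=0$, $v_k=Vy_k$ is safe and attains this bound. The minimizing $V$ has $|V_{ij}|\le|(I+\Delta)_{ij}|/2$, since shrinking a larger entry lowers both the cost and the row norm. So $\|V\|\le1$, and the optimal response has $\|\Phi\|_{\mathcal H_\infty}\le5$.

## Appendix B: Learning Results

### B.1 Proof of Lemma 4.2

The proof combines the small-ball method [20, 1], self-normalized concentration [21], and likelihood bracketing [22].

**Excitation.** Let $D$ be the feedthrough matrix of $K_0$, so that $\|D\|\le r$. Fix a unit vector $a=(a_x,a_u)$ and $k\ge1$. Given the history through $z_{k-1}$, the variable $a^\top z_k$ is a constant plus
$$(a_x+D^\top a_u)^\top w_{k-1}+a_u^\top\eta_k .$$
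This term is symmetric, with variance at least $c$ and kurtosis at most $3+\sigma^{-2}$. By Paley–Zygmund, $|a^\top z_k|\ge c$ with conditional probability at least $c$. By Azuma's inequality, this occurs at least $cT$ times, except with probability $e^{-cT}$.

Since $\|z_k\|\le r\sqrt{n+d}$, a net of mesh $c/\sqrt{n+d}$ extends this to all unit vectors. Both (a) and (b) imply $T\ge C((n+d)\log(n+d)+\log(1/\delta))$. So, with probability at least $1-\delta/3$,
$$\#\{k<T:|a^\top z_k|\ge c\|a\|\}\ge cT\qquad\text{for all }a. \tag{B.1}$$
In particular, $V=\sum_{k<T}z_kz_k^\top\succeq cTI$.

**Least squares.** For a unit vector $b\in\mathbb R^n$, the variable $b^\top w_k$ is conditionally $1$-sub-Gaussian. By [21, Theorem 1], with probability at least $1-\delta'$,
$$\Big\|\sum_{k<T}(b^\top w_k)z_k\Big\|^2_{(V+TI)^{-1}}\le\log\det(I+V/T)+2\log(1/\delta').$$
The log-determinant is at most $(n+d)\log(1+r^2)$. Take a union bound over a $1/2$-net of at most $5^n$ vectors $b$, with total failure probability $\delta/3$. Together with $V\succeq cTI$, this gives
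$$\|\hat\theta_{\rm LS}-\theta\|\le C\sqrt{(n+d+\log(1/\delta))/T}.$$
Under (a) this is at most $\zeta$, which proves the lemma in that case. Under (b) it is at most $1/(8r)$.

**Maximum likelihood.** Assume (b), and take $p$ continuous on $[-1,1]$. Let $\tilde\theta_i$ maximize $\prod_{k<T}p(x_{k+1,i}-a^\top z_k)$ over $\|a\|\le r$. Choose a net $\mathcal N$ of this ball with mesh $T^{-2}/(r\sqrt{n+d})$, so that $\log|\mathcal N|\le C(n+d)\log T$.

Let $p^+(x)=\sup_{|u|\le T^{-2}}p(x+u)$. By unimodality, $\int(p^+-p)=2p(0)T^{-2}$. Cauchy–Schwarz then gives, for every shift $\xi$,
$$\mathbb E\sqrt{p^+(w+\xi)/p(w)}\le1-H(\xi)+C/T\le e^{-H(\xi)+C/T}.$$

For $a\in\mathcal N$, put $\xi_k=(\theta_i-a)^\top z_k$. Apply this bound conditionally at each step, and then use Markov's inequality and a union bound. With probability at least $1-\delta/3$, every $i$ and $a\in\mathcal N$ satisfy
$$\frac12\sum_k\log\frac{p^+(w_{k,i}+\xi_k)}{p(w_{k,i})}+\sum_kH(\xi_k)\le C\big((n+d)\log T+\log(1/\delta)\big).$$

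Let $a$ be the net point nearest to $\tilde\theta_i$. The first sum is nonnegative, because the likelihood of $\tilde\theta_i$ is at least that of $\theta_i$. By (B.1), the second sum is at least $cT\,H(c\|a-\theta_i\|)$. With (1.1) and (b), this forces $\|a-\theta_i\|\le\zeta/4$.

They also imply $T\ge C/\varepsilon$, so the mesh is at most $\zeta/4$. Thus $\|\tilde\theta_i-\theta_i\|\le\zeta/2$.

Choose any $\hat\theta$ whose rows are within $\zeta/2$ of the $\tilde\theta_i$ and which is within $1/(8r)$ of $\hat\theta_{\rm LS}$. The true $\theta$ qualifies, so such a matrix exists. The triangle inequality finishes the proof. ∎

### B.2 Proof of Lemma 4.3

Let $E=\theta_2-\theta_1$, with rows $E_i$. By the small-gain theorem, the controller stabilizes $\theta_2$, and
$$\Phi'=\Phi+\Phi E\Phi',\qquad\|\Phi'\|_{\mathcal H_\infty}\le2M .$$
Hence $\|\Phi'-\Phi\|_{\mathcal H_2}\le2M^2\|E\|_F\le2M^2\zeta\sqrt n$, which gives the cost bound.

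If $f_j^\top\Phi=a+a'$, then
$$f_j^\top\Phi'=a+\big(a'+a'E\Phi'+aE\Phi'\big).$$
We have $\|a'E\Phi'\|_2\le\gamma$ and $\|aE\Phi'\|_2\le\|a\|_1\max_i\|E_i\Phi'\|_2\le2M\zeta$. Thus $\Phi'\in\mathcal S(\mu,2\gamma+2M\zeta)$.

Finally, let $\gamma=0$, and let $\mu'<\infty$ be the load on $\theta_2$. Every trajectory with $\|w_k\|_\infty\le1$ stays in $\mu'\mathcal Z$, so $\|E_i\Phi'\|_1\le\mu'\zeta r\sqrt{n+d}$. The identity for $\Phi'$ then gives $\mu'\le\mu+\mu'\zeta r\sqrt{n+d}$. Rearranging proves the last claim. ∎
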